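# A Sharp Memory Law for Average-Cost Coding and Control over a Noiseless Channel under a Dobrushin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes a controlled Markov process and sends one of $m$ symbols per step to a deterministic controller. We determine how much memory the controller needs when costs are bounded and the kernel of each action has Dobrushin coefficient at least $1-\lambda$, where $0<\lambda<1$. For a fixed finite set of at least $2m$ actions, the excess average cost of the best $B$-bit controller, in the worst case over such systems, is
$$\Theta\big(B^{-1-\log(1/\lambda)/\log m}\big).$$
The upper bound holds on every standard Borel state space, without continuity assumptions. The lower bound holds for finite control-free sources. Controllers that see only the last $N$ channel symbols have worst-case excess $\Theta(1/N)$ when the action set may grow polynomially with $N$. For a known finite system with a fixed action set, we also compute an $\epsilon$-optimal policy in time $2^{O(\epsilon^{-\kappa})}$ times a polynomial in the input length. Here $\kappa=\log m/\log(1/(\beta\lambda))$, and $\beta$ is the discount factor, with $\beta=1$ for average cost. Under the Exponential Time Hypothesis, $\kappa$ cannot be lowered for systems with $6m$ actions.

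## I. Introduction

When a sensor reaches a controller through a finite-rate channel, the code and the control law have to be designed together. The classical structural results reduce this design to a decision problem whose state is the predictor, the conditional law of the plant state given past messages. Implementations then store a quantized predictor or a window of past quantizers. Both objects grow with the state space.

This paper asks how much storage and computation are actually necessary. Under a Dobrushin condition, both have worst-case answers that do not involve the state space. Their exponents depend only on the channel rate, the mixing coefficient and, for computation, the discount factor.

### A. Problem Setup

A *system* consists of a standard Borel state space $\mathbb X$, a finite action set $\mathbb U$ with $|\mathbb U|\ge2$, a kernel $P(dx'|x,u)$, an initial law $\pi_0$, and a measurable cost $c:\mathbb X\times\mathbb U\to[0,1]$. It is a *control-free source* if $P$ does not depend on $u$. That case is zero-delay source coding.

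The channel is noiseless, with alphabet $\mathbb M=\{0,\dots,m-1\}$, $m\ge2$. At time $t$ the encoder chooses $q_t\in\mathbb M$ from $(x_{[0,t]},q_{[0,t-1]})$ and, if it wishes, private randomness. The controller chooses $u_t$ as a deterministic function of $q_{[0,t]}$. For such a policy $\gamma$, write $c_t=c(x_t,u_t)$ and
$$J_\beta(\gamma)=E\sum_{t\ge0}\beta^tc_t\quad(0<\beta<1),\qquad J_1(\gamma)=\limsup_{T\to\infty}\frac1T E\sum_{t<T}c_t .$$
Let $J^*_\beta=\inf_\gamma J_\beta(\gamma)$. A policy is *$\epsilon$-optimal* if its excess $J_\beta(\gamma)-J_\beta^*$ is at most $\epsilon$.

Fix $\lambda\in(0,1)$. Every system in this paper satisfies the following condition.

**Assumption I.1.** For all $x,x',u$ and all measurable $A$,
$$|P(A|x,u)-P(A|x',u)|\le\lambda .$$

For finite $\mathbb X$, this says that the Dobrushin coefficient $\delta(P,u)$ of [1] is at least $1-\lambda$ for each $u$. Kernels of different actions need not be related.

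**Definition I.1.** A *$B$-bit controller* has a state $s_t$ in a set of at most $2^B$ elements, a fixed $s_0$, and an update $(u_t,s_{t+1})=F_t(s_t,q_t)$. It is *time-invariant* if $F_t$ does not depend on $t$. An *$N$-window controller* has the form $u_t=F_t(q_{[t-N+1,t]})$, with the window truncated at time $0$.

The two exponents of the paper are
$$\theta=\frac{\log m}{\log(m/\lambda)},\qquad \kappa=\frac{\log m}{\log(1/(\beta\lambda))}.$$
When $\beta=1$, they satisfy $\theta=\kappa/(1+\kappa)$.

For fixed $\beta<1$, truncating the horizon shows that $O(\log(1/\epsilon))$ bits suffice. We therefore study memory under the average cost criterion, and computation under both criteria.

### B. Literature review and contributions

The structure of optimal policies is due to Witsenhausen [2] and Walrand and Varaiya [3]. Gaarder and Slepian [4] studied optimal finite-state transmission systems. Wood, Linder and Yüksel [5] showed that periodic codes of period $O(1/\epsilon)$ are $\epsilon$-optimal for finite irreducible aperiodic sources. This gives a memory bound of $O(1/\epsilon)$ bits. Vector sources were treated in [6] under density and convex-cell assumptions.

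Predictor quantization and sliding windows were developed for control-free sources in [7], [8]. Hubbard, Cregg and Yüksel [1], whose paper is our starting point, extended them to discounted joint coding and control. Their window bound decays exponentially when $\lambda<1/2$. The window contains past quantizers and control maps, so its size in bits grows with $|\mathbb X|$.

For partially observed Markov decision processes (POMDPs) with a given sensor, filter stability yields exponentially accurate finite windows [9]. Kutay, Eryilmaz and Shroff [10] give instance-dependent converses for $B$-bit controllers in that setting. Classical hardness results cover POMDPs [11] and static quantizer design [12]. To our knowledge, matching memory or running-time exponents were not known for zero-delay coding of Markov sources, with or without control.

**Contributions.** Under Assumption I.1, we prove the following.

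- (i) For a fixed action set, $O(\epsilon^{-\theta})$ bits suffice for $\epsilon$-optimal average cost on any standard Borel state space (Theorem III.1). This order is necessary in the worst case, already for control-free sources with $2m$ actions (Theorem IV.1). Thus mixing always improves the exponent $1$ of periodic codes, but never gives logarithmic memory uniformly over sources.
- (ii) The worst-case excess average cost of $N$-window controllers is $\Theta(1/N)$ for every $\lambda$. The lower bound uses state and action sets of size polynomial in $N$ (Theorem V.1).
- (iii) For finite systems there is an approximation scheme running in time $|\mathbb U|^{O(\epsilon^{-\kappa})}$ times a polynomial in the input length (Theorem III.2). Its exponent is optimal under the Exponential Time Hypothesis (Theorem VI.1).

The exponents in (i) and (iii) remain optimal for Hamming distortion (Theorem VIII.1).

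Representing policies by value vectors goes back to Smallwood and Sondik [13]. Approximate pruning and covering arguments are also established POMDP tools [14], [15]. What we add is an entropy bound for these vectors that is independent of $\mathbb X$, and a family of rapidly mixing sources that force a long memory into the code.

### C. Notation

We write $x_{[a,b]}=(x_a,\dots,x_b)$, $P_uh(x)=\int h(x')P(dx'|x,u)$, and $\operatorname{sp}(h)=\sup h-\inf h$. Assumption I.1 gives $\operatorname{sp}(P_uh)\le\lambda\operatorname{sp}(h)$. Put
$$\rho=\beta\lambda,\qquad S=1/(1-\rho).$$
Logarithms are binary, and $0<\epsilon\le1/2$. The letter $C$ denotes a positive constant depending only on $m,\lambda,\beta$, which may change from line to line. In computational statements, $\lambda$ and $\beta$ are fixed rationals and the input is rational.

## II. Controller Trees and the Entropy of Their Value Functions

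### A. The Encoder's Problem for a Fixed Controller

A controller is a labelled $m$-ary tree: the node $q_{[0,t]}$ carries the label $u_t$. Before the transmission at time $t$, the system is at the node $v_t=q_{[0,t-1]}$, and the encoder selects a child.

For actions $\mathbf u=(u_q)_{q\in\mathbb M}$ and bounded measurable functions $\mathbf h=(h_q)_{q\in\mathbb M}$, define
$$\mathbb T(\mathbf u,\mathbf h)(x)=\min_{q\in\mathbb M}\{c(x,u_q)+\beta P_{u_q}h_q(x)\}.\tag{1}$$
For a set $\mathcal W$ of functions, let $\mathbb T\mathcal W$ consist of all $\mathbb T(\mathbf u,\mathbf h)$ with $\mathbf u\in\mathbb U^m$ and $\mathbf h\in\mathcal W^m$. Put $\mathcal V_0=\{0\}$, $\mathcal V_{k+1}=\mathbb T\mathcal V_k$, and $\mathcal V=\bigcup_k\mathcal V_k$.

**Lemma II.1.** The elements of $\mathcal V_k$ are the encoder's optimal $k$-stage cost functions against the trees of depth $k$. Every $h\in\mathcal V$ has $\operatorname{sp}(h)\le S$.

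**Proof.** Against a fixed tree, the encoder faces a fully observed decision process with state $(x_t,v_t)$ and $m$ actions. Its dynamic programming recursion is (1). The span of a minimum is at most the largest span of its terms. The second claim follows by induction, since $1+\rho S=S$. $\diamond$

### B. An Entropy Bound Independent of the State Space

Let $\mathcal N(\xi)$ be the least size of a set $\mathcal G$ such that every $h\in\mathcal V$ has some $g\in\mathcal G$ with $\operatorname{sp}(h-g)\le\xi$.

**Theorem II.1.** For $0<\xi\le1$,
$$\log\mathcal N(\xi)\le C\xi^{-\kappa}\log|\mathbb U|.$$
If $\mathbb X$ is finite, then also $\log\mathcal N(\xi)\le|\mathbb X|\log(1+S/\xi)$.

**Proof.** We construct sets $\mathcal G_k$ of functions of span at most $S$ that approximate $\mathcal V$ to accuracy $\xi_k=(2-2^{-k})S\rho^k$. Start with $\mathcal G_0=\{0\}$.

Let $h=\mathbb T(\mathbf u,\mathbf h)$ with all $h_q\in\mathcal V$. Choose $g_q\in\mathcal G_k$ with $\operatorname{sp}(h_q-g_q)\le\xi_k$. Let $\varphi_q$ be $c(\cdot,u_q)+\beta P_{u_q}g_q$ minus its infimum, so that $0\le\varphi_q\le S$.

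The function $\beta P_{u_q}(h_q-g_q)$ has span at most $\rho\xi_k$, so it is uniformly within $\rho\xi_k/2$ of a constant. Consequently there are a real number $a$ and offsets $o_q\ge0$, with $\min_qo_q=0$, such that
$$\big\|h-a-\min_q(\varphi_q+o_q)\big\|_\infty\le\rho\xi_k/2 .$$
Replacing $o_q$ by $\min(o_q,S)$ leaves the minimum unchanged, because the term with offset zero never exceeds $S$. Now round each offset down to a multiple of $d=S(\rho/2)^{k+1}$. The resulting minimum has span at most $S$, and it approximates $h$ to accuracy $\rho\xi_k+d=\xi_{k+1}$.

Let $\mathcal G_{k+1}$ contain these minima and the zero function. Then
$$|\mathcal G_{k+1}|\le1+\Big(|\mathbb U|\,|\mathcal G_k|\,\big(1+(2/\rho)^{k+1}\big)\Big)^m .$$
Taking logarithms gives
$$m^{-(k+1)}\log|\mathcal G_{k+1}|\le m^{-k}\log|\mathcal G_k|+m^{-k}\big(\log|\mathbb U|+C(k+1)\big).$$
The last terms are summable, so $\log|\mathcal G_k|\le Cm^k\log|\mathbb U|$. For the least $k$ with $2S\rho^k\le\xi$, we have $m^k=\rho^{-k\kappa}\le C\xi^{-\kappa}$.

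For the second bound, round $h-\min h$ down to multiples of $\xi$. $\diamond$

## III. Finite-State Controllers, Their Near Optimality, and Their Computation

### A. Pruned Value Iteration

Fix $x^\circ\in\mathbb X$ and $\xi\in(0,1]$. To *prune* a finite subset of $\mathcal V$, scan it in increasing order of $h(x^\circ)$. Keep $h$ if $\operatorname{sp}(h-g)>\xi$ for every $g$ already kept.

At most $\mathcal N(\xi/2)$ functions are kept. Each discarded $h$ has a kept $g$ with $g(x^\circ)\le h(x^\circ)$ and $\operatorname{sp}(g-h)\le\xi$. Hence $g\le h+\xi$ everywhere.

Fix an integer $\ell\ge1$. Set $\mathcal W_0=\{0\}$, and let $\mathcal W_{k+1}$ be $\mathbb T\mathcal W_k$, pruned whenever $\ell$ divides $k+1$. Then $\mathcal W_k\subseteq\mathcal V_k$. By monotonicity of (1), every $h\in\mathcal V_k$ has some $g\in\mathcal W_k$ with
$$g\le h+\Delta_k,\qquad\text{where }\Delta_0=0,\quad\Delta_{k+1}=\beta\Delta_k+\xi\,\mathbf 1\{\ell\mid k+1\}.\tag{2}$$

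For each $g\in\mathcal W_k$ with $k\ge1$, record one representation $g=\mathbb T(\mathbf u,\mathbf h)$ with $h_q\in\mathcal W_{k-1}$. This defines a policy with controller states $(k,g)$. The encoder sends the least minimizer $q$ in (1). The controller applies $u_q$ and moves to $(k-1,h_q)$. From plant state $x$, the expected cost of these $k$ stages is $g(x)$.

### B. Memory and Running Time

**Theorem III.1.** Every system satisfying Assumption I.1 has an $\epsilon$-optimal average-cost policy whose controller is time-invariant and uses at most
$$C\epsilon^{-\theta}\log|\mathbb U|$$
bits. Its encoder uses only $(s_t,x_t)$. If $\mathbb X$ is finite, $C|\mathbb X|\log(1/\epsilon)$ bits also suffice.

**Proof.** Take $\beta=1$, let $T$ be a multiple of $\ell$, and put $a_T=\min_{h\in\mathcal V_T}\inf h$. Under any policy, the controller's behavior in a block of $T$ steps is a tree determined by the earlier messages. By Lemma II.1, the conditional expected cost of the block is at least $a_T$. Hence $J_1^*\ge a_T/T$.

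Choose $g\in\mathcal W_T$ with the smallest supremum. By (2) and the span bound, $\sup g\le a_T+S+\xi T/\ell$. Restart the policy of $g$ every $T$ steps. The resulting policy satisfies
$$J_1(\gamma)\le\frac{\sup g}{T}\le J_1^*+\frac ST+\frac\xi\ell.\tag{3}$$

When $\ell$ divides $k$, there are at most $\mathcal N(\xi/2)$ controller states at level $k$. Every other reachable state is determined by one of these and fewer than $\ell$ messages. The number of bits is therefore at most
$$1+\log T+\ell\log m+\log\mathcal N(\xi/2).\tag{4}$$

Choose $\ell=\lceil\epsilon^{-\theta}\rceil$ and $\xi=\epsilon\ell/2\le1$. Let $T$ be the least multiple of $\ell$ with $T\ge2S/\epsilon$. The excess in (3) is at most $\epsilon$. Since $(1-\theta)\kappa=\theta$, Theorem II.1 bounds (4) by $C\epsilon^{-\theta}\log|\mathbb U|$.

For the last claim, take $\ell=1$, $\xi=\epsilon/2$, and use the second entropy bound. $\diamond$

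**Theorem III.2.** Fix $\beta\in(0,1]$. For finite systems satisfying Assumption I.1, an $\epsilon$-optimal finite-state policy and a number within $\epsilon$ of $J_\beta^*$ can be computed in time $|\mathbb U|^{C\epsilon^{-\kappa}}$ times a polynomial in the input length.

**Proof.** Take $\ell=1$. For $\beta=1$, use $\xi=\epsilon/2$ and $T=\lceil2S/\epsilon\rceil$, and apply (3).

For $\beta<1$, use $\xi=(1-\beta)\epsilon/2$ and the least $T$ with $\beta^T/(1-\beta)\le\epsilon/2$. Choose $g\in\mathcal W_T$ minimizing $\int g\,d\pi_0$, and follow its policy by a constant action. Since $\Delta_T\le\epsilon/2$,
$$J_\beta^*\le J_\beta(\gamma)\le\int g\,d\pi_0+\epsilon/2\le J_\beta^*+\epsilon.$$

Each of the $T\le C/\epsilon$ iterations generates at most $(|\mathbb U|\mathcal N(\xi/2))^m$ vectors, sorts them, and compares each with at most $\mathcal N(\xi/2)$ others. All entries have bit length polynomial in $T$ and the input length. Theorem II.1 gives the running time. $\diamond$

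## IV. Test Sources and the Matching Lower Bound on Memory

### A. Sources That Test the Controller's Tree

In the constructions of Sections IV–VI, every action has a component in $\mathbb M$, called its *digit*. A *path from $v$* is a sequence $v^1,\dots,v^k$ in which $v^1$ is a child of $v$ and each later node is a child of its predecessor. Its *word* is the sequence of digits of its labels. The word need not equal the sequence of messages.

A *test* is a sequence $A=(A_1,\dots,A_k)$ of subsets of $\mathbb U$. It *passes at $v$* if some path from $v$ has its $i$th label in $A_i$ for every $i$. The test $D_b$ has length one and requires digit $b$.

Given a finite list of tests, give them total weight $1/2$, shared equally. Add $D_0,\dots,D_{m-1}$, each with weight $1/(2m)$. Call the resulting distribution $\nu$. The associated *test source* is defined as follows.

- Its states are the pairs $(A,i)$, and $c((A,i),u)=\mathbf 1\{u\notin A_i\}$.
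- It starts at $(A,1)$ with $A\sim\nu$.
- If $i$ is not the last position of $A$, it moves to $(A,i+1)$ with probability $\lambda$.
- Otherwise it starts a new test, drawn independently from $\nu$.

This source is control-free, irreducible and aperiodic. Every transition row dominates $(1-\lambda)\nu$, so Assumption I.1 holds. We identify $D_b$ with the state $(D_b,1)$.

For a given controller, let $f(v)$ be the $\nu$-weight of the tests that fail at $v$.

**Lemma IV.1.** Suppose all tests have length at most $K$.

(i) If some tree passes every test at every node, then some policy has zero cost at all times.

(ii) Every policy satisfies
$$J_1(\gamma)\ge(1-\lambda)\lambda^{K-1}\limsup_{T\to\infty}\frac1T\sum_{t<T}Ef(v_t).$$
For $\beta<1$, it also satisfies $J_\beta(\gamma)\ge(\beta\lambda)^{K-1}f(v_0)$.

**Proof.** For (i), the encoder chooses a passing path whenever a test starts, and follows it until the next test starts.

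For (ii), condition on the history before time $t$, which determines $v_t$. With probability at least $(1-\lambda)\nu(A)\lambda^{K-1}$, the source starts $A$ at time $t$ and runs through all of it. If $A$ fails at $v_t$, this run costs at least one. Distinct runs occupy disjoint time intervals, so summing over $t$ gives the first bound. The run starting at time zero gives the second. $\diamond$

### B. A Shift Register Hidden in the Code

A test of length about $L$ can address any of $m^L$ descendants of a node. We use those descendants as the cells of a shift register. The source checks one cell at a time, but the controller does not know which cell, and so it has to maintain nearly all of them.

**Theorem IV.1.** For every integer $B\ge2$ there is an irreducible aperiodic control-free source satisfying Assumption I.1, with $|\mathbb U|=2m$, $|\mathbb X|\le CB\log B$ and $J_1^*=0$, on which every policy with a $B$-bit controller has
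$$J_1(\gamma)\ge C^{-1}B^{-1/\theta}.$$
The controller may be time-varying, and the encoder's memory is unrestricted.

**Proof.** Put $p=(1-\lambda)/(2m)$. Take the least $L$ for which $n=m^L-1$ satisfies $p(n-1)/8\ge B+1$. Then $m^L\le CB$.

Let $(a_j)$ be a de Bruijn sequence [16]. It has period $m^L$, and the words $r_j=a_j\cdots a_{j+L-1}$, $0\le j\le n$, list $\mathbb M^L$ without repetition. Set
$$w_j=a_j\cdots a_{j+L}=r_ja_{j+L}=a_jr_{j+1}.$$
Let $\mathbb U=\mathbb M\times\{0,1\}$, and call the second component the *data bit*. Write $[a]=\mathbf 1\{a\ne0\}$, and let $\oplus$ denote addition modulo two.

We use the following tests, all of length $L+2$.

- *Coverage tests.* For each $w\in\mathbb M^{L+2}$, require the word $w$.
- *Copy tests.* For $0\le j<n$, $a\in\mathbb M\setminus\{0\}$ and $y\in\{0,1\}$, require a first digit in $\{0,a\}$, followed by the digits $w_j$. Require also that the last two data bits both equal $y$.
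- *Input test.* Require the word $0w_0$ with last data bit $0$.

There are at most $2m^{L+2}$ of these tests, which gives the bound on $|\mathbb X|$.

*Step 1: zero cost is attainable.* Give child $q$ of every node the digit $q$. Define bits $Z_v(j)$, $0\le j\le n$, to be zero at the root, and put
$$Z_{va}(0)=0,\qquad Z_{va}(j+1)=Z_v(j)\oplus[a]\oplus[a_j]\quad(0\le j<n).$$
Every node of depth at least $L+1$ is uniquely of the form $var_j$. Give it the data bit $Z_v(j)\oplus[a]$. Shallower nodes get data bit zero.

The last two nodes on the path $aw_j$ from $v$ are $var_j$ and $(va)a_jr_{j+1}$. Both have data bit $Z_v(j)\oplus[a]$. Thus one of the two allowed first digits passes each copy test. The other tests pass by construction, and Lemma IV.1 gives $J_1^*=0$.

*Step 2: passing tests forces the register recursion.* Now consider an arbitrary tree. For $0\le j<n$, call $(v,j)$ *good* if

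- each word $aw_j$, $a\in\mathbb M$, belongs to exactly one path from $v$;
- all copy tests with index $j$ pass at $v$; and
- when $j=0$, the input test passes at $v$.

There are as many paths of length $L+2$ as words of that length. Hence the number of repeated words is at most the number of missing words. The words $w_j$ are distinct, so the number $b(v)$ of indices that are not good is at most twice the number of failing tests in the list. Each such test has weight at least $1/(4m^{L+2})$. Therefore
$$b(v)\le8m^{L+2}f(v).\tag{5}$$

If $(v,j)$ is good, let $z_v(j)$ be the last data bit on the path with word $0w_j$. Otherwise put $z_v(j)=0$. In either case $z_v(0)=0$.

Suppose $(v,j)$ is good and $a\neq0$. The copy tests $(j,a,0)$ and $(j,a,1)$ can use only the two paths with words $0w_j$ and $aw_j$, and they cannot use the same one. It follows that, for every $a\in\mathbb M$, the last two data bits on the path with word $aw_j$ both equal $z_v(j)\oplus[a]$.

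Let $v'$ be a child of $v$ with digit $a$, and suppose $(v',j+1)$ is also good. Consider the path from $v'$ with word $a_jw_{j+1}=w_ja_{j+L+1}$. Its penultimate node is the last node of the path from $v$ with word $aw_j$. Computing that node's data bit in both ways gives
$$z_{v'}(j+1)=z_v(j)\oplus[a]\oplus[a_j].\tag{6}$$

*Step 3: the controller's state reveals its past digits.* Fix a policy with a $B$-bit controller and a time $t\ge n$. Let $d_i$ be the digit of $u_i$. If all the pairs $(v_{t-j+i},i)$, $0\le i\le j$, are good, then (6) gives
$$z_{v_t}(j)=\bigoplus_{i=0}^{j-1}\big([d_{t-j+i}]\oplus[a_i]\big).\tag{7}$$
Different values of $j$ involve disjoint sets of pairs. Thus (7) fails for at most $\sum_{i=t-n+1}^tb(v_i)$ values of $j$. Define
$$G_j=z_{v_t}(j)\oplus z_{v_t}(j-1)\oplus[a_{j-1}],\qquad1\le j<n.$$
Whenever (7) holds for both $j$ and $j-1$, we have $G_j=[d_{t-j}]$. Consequently,
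$$\#\{j:G_j\ne[d_{t-j}]\}\le2\sum_{i=t-n+1}^tb(v_i).\tag{8}$$
The labelled subtree below $v_t$ is determined by $(t,s_t)$. Hence, at time $t$, the string $G$ takes at most $2^B$ values.

*Step 4: so few strings cannot describe the source.* For $g\in\{0,1\}^{n-1}$, let
$$Y(g)=\#\{j:x_{t-j}=D_{1-g_j}\}.$$
Given the past, each of the states $D_0$ and $D_1$ has probability at least $p$. For fixed $g$, the count $Y(g)$ therefore dominates a binomial variable with parameters $n-1$ and $p$. Chernoff's bound gives
$$\Pr\{Y(g)\le p(n-1)/2\}\le e^{-p(n-1)/8}\le e^{-B-1}.$$
A union bound over the possible values of $G$ shows that $EY(G)\ge p(n-1)/4$.

If $x_{t-j}=D_{1-G_j}$, then either $c_{t-j}=1$ or $G_j\ne[d_{t-j}]$. By (5) and (8),
$$\frac{p(n-1)}4\le\sum_{i=t-n+1}^tE\big[c_i+16m^{L+2}f(v_i)\big].$$
Average over $t$, divide by $n$, and apply Lemma IV.1 with $K=L+2$:
$$\frac p8\le\Big(1+\frac{16m^{L+2}}{(1-\lambda)\lambda^{L+1}}\Big)J_1(\gamma).$$
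Finally, $(\lambda/m)^L=(m^L)^{-1/\theta}$ and $m^L\le CB$. $\diamond$

**Corollary IV.1 (Memory law).** Fix $\mathbb U$ with $|\mathbb U|\ge2m$. As $B\to\infty$,
$$\sup_{\text{systems}}\ \inf_{\gamma\text{ with a }B\text{-bit controller}}\big(J_1(\gamma)-J_1^*\big)=\Theta\big(B^{-1-\log(1/\lambda)/\log m}\big),$$
where the supremum is over systems satisfying Assumption I.1.

For such systems with at most $k$ states, and for $k$ and $1/\epsilon$ large, the worst-case number of bits needed for $\epsilon$-optimality is
$$\Omega\big(\min\{\epsilon^{-\theta},\,k/\log k\}\big)\quad\text{and}\quad O\big(\min\{\epsilon^{-\theta},\,k\log(1/\epsilon)\}\big).$$
The constants depend only on $m$, $\lambda$ and $|\mathbb U|$.

**Proof.** Combine Theorems III.1 and IV.1, duplicating an action if $|\mathbb U|>2m$. For the last lower bound, apply Theorem IV.1 with $B$ a sufficiently small multiple of the stated minimum. $\diamond$

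## V. Sliding Windows of Channel Symbols

Mixing improves the exponent for finite-state controllers. For windows of channel symbols, it does not improve on periodic restarts in the worst case.

**Theorem V.1.** Let $N\ge2$.

(i) Every system satisfying Assumption I.1 has a policy with an $N$-window controller and excess average cost at most $1/((1-\lambda)N)$.

(ii) There is a control-free source satisfying Assumption I.1, with $|\mathbb X|,|\mathbb U|\le N^C$, on which every policy with an $N$-window controller has $J_1(\gamma)\ge1/(CN)$. On the same source, a controller with $C\log N$ bits attains zero cost.

The proof of (ii) uses Margulis's construction of graphs without short cycles [17]. A window would induce a fast causal coupling of two walks on such a graph. That causal couplings can be much slower than mixing is known from [18].

**Proof.** For (i), use the argument for (3) with $T=N$ and no pruning. The controller then needs only the messages of the current block.

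For (ii), let $k$ be least with $m^k\ge2(N+1)$, and put $H=k+N$. The matrices
$$g_b=\begin{pmatrix}1&2\\0&1\end{pmatrix}^{b}\begin{pmatrix}1&0\\2&1\end{pmatrix}\begin{pmatrix}1&2\\0&1\end{pmatrix}^{-b},\qquad b\in\mathbb M,$$
freely generate a free group. Words of length at most $4k$ in them and their inverses have entries bounded by $C^k$. Reduce modulo the least prime exceeding $C^k+1$. We obtain a group $\Gamma$ of size $N^{O(1)}$ in which distinct reduced words of length at most $2k$ have distinct values.

Encode the elements $\sigma\in\Gamma$ as distinct binary strings of length $\lceil\log|\Gamma|\rceil$. Let $\mathcal H$ be the family of all affine functions of these bits modulo $m$. It has size $N^{O(1)}$. For uniform $h\in\mathcal H$, the values $h(\sigma)$ are uniform on $\mathbb M$ and pairwise independent.

An action is a triple $u=(\tau,d^-,d)\in\Gamma\times\mathbb M^2$, with digit $d$. Put $\sigma(u)=\tau g_{d^-}$. For each $(h,b)\in\mathcal H\times\mathbb M$, use the test
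$$A_1=\{u:d=h(\sigma(u))\},\qquad A_2=\{u:d^-=h(\tau),\ d=b\}.$$

Label child $b$ of the root by $(\mathrm{id},0,b)$. Below a label $u$ with digit $d$, label child $b$ by $(\sigma(u),d,b)$. This tree passes every test at every node, and it needs only $C\log N$ bits.

*Step 1: deviations are detected.* In an arbitrary tree, call $v$ *perfect* if both of the following hold.

- Its children have distinct digits and a common value of $\sigma(u)$, denoted $\sigma(v)$.
- The children of its child with digit $d$ carry the $m$ labels $(\sigma(v),d,b)$, $b\in\mathbb M$.

For each child of $v$, the event that its label lies in $A_1$ has probability $1/m$ over $h$. If the first condition fails, two of these $m$ events overlap with probability at least $1/m^2$. With at least that probability, none occurs.

Suppose the first condition holds and the second fails below the child with digit $d$. If a digit $b$ is missing there, the test $(h,b)$ fails whenever $h(\sigma(v))=d$. Otherwise every digit occurs once, and some label $(\tau,d^-,b)$ has $(\tau,d^-)\ne(\sigma(v),d)$. The test $(h,b)$ then fails whenever $h(\sigma(v))=d$ and $h(\tau)\ne d^-$.

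In every case, at least a fraction $1/(2m^2)$ of the listed tests fails. Thus
$$f(v)\ge1/(4m^2)\quad\text{at every imperfect node }v.\tag{9}$$

*Step 2: a window cannot keep most paths perfect.* Fix an $N$-window controller and a node $v$. Call a path from $v$ perfect if $v$ and all its nodes are perfect. We claim that at most $3/4$ of the paths of length $H$ from $v$ are perfect.

Draw two uniform message strings of length $H$, independent in their first $k$ symbols and equal in their last $N$. Along each resulting path, use the actual digit when leaving a perfect node, and use the message itself otherwise. These digits drive walks $\sigma_i,\sigma_i'$ on $\Gamma$, started at the identity and multiplied on the right by the corresponding generators. Given the joint past, the future digits of the first walk are independent and uniform.

The children of the two endpoints have identical labels, by the window property. If both paths are perfect, this forces $\sigma_H=\sigma_H'$.

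The event $\sigma_k=\sigma'_k$ requires equal words of length $k$, so it has probability $m^{-k}$. Outside this event, $\sigma_H=\sigma_H'$ requires a time $i\in(k,H]$ with $\sigma_{i-1}\ne\sigma'_{i-1}$ and $\sigma_i=\sigma'_i$. Let $w,w'$ be the last $k$ digits of the walks at time $i$, and let $g_w,g_{w'}$ be the corresponding products. Their final digits differ, so
$$g_wg_{w'}^{-1}=\sigma_{i-k}^{-1}\sigma_{i-k}'$$
expresses the right side as a reduced word of length $2k$. Such an expression is unique. Given the past up to $i-k$, at most one $w$ is therefore possible, and it has probability $m^{-k}$.

Both paths are thus perfect with probability at most $(N+1)m^{-k}\le1/2$. If each is perfect with probability $\alpha$, then $2\alpha-1\le1/2$. This proves the claim.

*Step 3: the encoder cannot favor the perfect paths.* Condition on the history before $t$ and on a new test starting at $t$. Condition also on the later starting times, and on which tests have length one. The parameters of these tests remain independent and uniform.

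Fix a perfect path of length $H$ from $v_t$. To follow it without cost, each digit must equal a separate uniform variable. This variable is either a parameter $b$ or a value $h(\sigma)$, with $\sigma$ fixed by the path. These variables are independent, so the probability is at most $m^{-H}$.

By Step 2, a cost or an imperfect node occurs with conditional probability at least $1/4$. A new test starts at $t$ with probability at least $1-\lambda$. Using (9),
$$\frac{1-\lambda}4\le\sum_{i=t}^{t+H}E\big[c_i+4m^2f(v_i)\big].$$
Average over $t$ and apply Lemma IV.1 with $K=2$. Since $H\le CN$, the result follows. $\diamond$

## VI. Optimality of the Computational Exponent

We use two published results.

- By the sparsification lemma [19], the Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$.
- By the quasi-linear PCP theorem [20], [21], there are a constant $\zeta>0$ and a polynomial-time map from such formulas to 3-CNF formulas with at most $n=s(\log s)^{O(1)}$ variables and clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least a fraction $\zeta$ of the output clauses.

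**Theorem VI.1.** Assume ETH, and fix $\beta\in(0,1]$ and $0<\kappa'<\kappa$. No deterministic algorithm approximates $J_\beta^*$ within $\epsilon$ in time $|\mathbb U|^{O(\epsilon^{-\kappa'})}$ times a polynomial in the input length. This holds even for control-free sources satisfying Assumption I.1 with $|\mathbb U|=6m$.

**Proof.** Take an output formula of the PCP reduction. Number the literals of each clause $0,1,2$, repeating literals if necessary.

Let $r=\lceil\sqrt{\log_mn}\rceil$. The *address* of an index is its base-$m$ expansion in $r^2$ digits, with a $1$ inserted before each block of $r$ digits. Let $\mu=0^{r+1}1$. Assign to each clause $e$ and each variable $i$ the words
$$w^e=\mu\,0\,\mathrm{address}(e),\qquad w^i=\mu\,1\,\mathrm{address}(i).$$
These words are distinct and have a common length $L=\log_mn+O(\sqrt{\log n})$. After the initial $\mu$, they contain no run of $r+1$ zeros.

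An action consists of a digit, a *tag* in $\{0,1\}$, and a *value* in $\{0,1,2\}$. For each clause $e$ we list $4mL+3$ tests, keeping repetitions.

- *Guards.* Let $w$ be the word of $e$ or of one of its three variables. For $1\le t\le L$ and $b\in\mathbb M$, require the word $w_1\cdots w_{t-1}b$. If $t>r+3$, require also that the last tag be $w_{r+3}$.
- *Literal tests.* Suppose literal $k$ of $e$ involves variable $i$. Require the digits $\mu$, then a digit in $\{0,1\}$. At each later position $t$, require the pair (digit, tag) to be $(w^e_t,0)$ or $(w^i_t,1)$. At position $L$, tag $0$ must come with a value other than $k$, and tag $1$ with the value of $i$ that makes the literal true.

Suppose the formula has a satisfying assignment. Give child $q$ the digit $q$. Give a node tag $1$ exactly when the last occurrence of $\mu$ in its history is followed by $1$. If its history ends in $w^i$, give it the assigned value of $i$. If its history ends in $w^e$, give it the number of a true literal of $e$. Other values are zero.

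No second occurrence of $\mu$ can end along a guard, so all guards pass. Literal test $k$ passes along $w^e$ unless $k$ is the selected true literal. In that case it passes along $w^i$. Hence $J_\beta^*=0$.

Conversely, fix any tree and node $v$. Declare variable $i$ true if the lexicographically first path from $v$ with word $w^i$ exists and ends with value $1$. Otherwise declare it false.

Suppose all tests of clause $e$ pass at $v$. By induction on $t$, each guarded word $w_1\cdots w_{t-1}b$ belongs to exactly one path, since the $m$ children of the preceding node must supply all $m$ digits. Beyond position $r+3$, all those children have tag $w_{r+3}$.

A path passing a literal test therefore cannot switch between $w^e$ and $w^i$. Once its word begins with one of them through position $r+3$, its next tag is forced, and that tag forces its next digit. Let $k$ be the final value on the path with word $w^e$. Literal test $k$ must pass along the corresponding $w^i$. Thus the assignment satisfies $e$.

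In the unsatisfiable case, it follows that $f(v)\ge\zeta/(8mL+6)$ at every node of every tree. For both criteria, Lemma IV.1 gives
$$J_\beta^*\ge\frac{\zeta(1-\lambda)\rho^L}{8mL+6}=:3\epsilon.$$
An $\epsilon$-approximation distinguishes the two cases. The source can be built in polynomial time, and
$$\epsilon^{-\kappa}=m^LL^{O(1)}=s^{1+o(1)}.$$
The proposed algorithm would decide satisfiability in time $2^{s^{\kappa'/\kappa+o(1)}}$, contradicting ETH. $\diamond$

## VII. Comparison with Predictor Quantization and Windows of Quantizers

- (i) [Storage] Tabulating a predictor or a quantizer takes a number of bits that grows with $|\mathbb X|$. By Corollary IV.1, this growth is avoidable at fixed accuracy and for a fixed action set. At inverse-polynomial average-cost accuracy, however, $\Omega(|\mathbb X|/\log|\mathbb X|)$ bits can be necessary.
- (ii) [Contents of the window] Our bounds do not conflict with the exponential bound in [1], which concerns discounted cost and windows containing quantizers. For average cost, even a window containing both messages and past actions needs length $\Omega(\epsilon^{-\theta})$ in the worst case, by Theorem IV.1.
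- (iii) [Mixing] Our upper bounds need only $\lambda<1$. The threshold $\lambda=1/2$ plays no role in either exponent.
- (iv) [Model information] Theorem III.2 assumes a known model. We make no claim about learning from data.

## VIII. Extensions

### A. Case with Hamming Distortion

The lower bounds on the two exponents do not depend on a specially chosen distortion measure.

**Theorem VIII.1.** Fix a rational $\lambda_0\in(0,\lambda)$, and let $\theta_0,\kappa_0$ be the exponents computed from $\lambda_0$. Consider finite control-free sources satisfying Assumption I.1, with $\mathbb U=\mathbb X$ and $c(x,u)=\mathbf 1\{x\ne u\}$. Constants may now also depend on $\lambda_0$.

(i) For every $B\ge2$, there is such a source with at most $CB\log B$ states on which every policy with a $B$-bit controller has excess average cost at least $C^{-1}B^{-1/\theta_0}$.

(ii) Under ETH, the running time excluded in Theorem VI.1 is impossible for these sources whenever $0<\kappa'<\kappa_0$.

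Since $\theta_0\to\theta$ and $\kappa_0\to\kappa$ as $\lambda_0\uparrow\lambda$, neither exponent can be lowered for Hamming distortion.

**Proof.** Start from the test source of Theorem IV.1 or VI.1, built with $\lambda_0$. In this proof, $\mathbb U$ and $c$ refer to that source. Choose a constant integer $R$ with
$$\frac{2|\mathbb U|}R<\frac{1-\lambda_0}{2m},\qquad\frac{2m|\mathbb U|}R\le\lambda-\lambda_0.$$
The new alphabet consists of *heavy letters* $(D_b,u)$, for $b\in\mathbb M$ and $u\in\mathbb U$, and separate *light letters* $(x,j)$, for old states $x$ and $1\le j\le R$.

The first coordinate evolves as the old source. From a letter with first coordinate $x$, the heavy letter $(D_b,u)$ has probability $(2-c(x,u))/R$. The remaining probability of each first coordinate is divided equally among its light letters. Each light letter thus has probability at most $1/R$. Form the initial law from $\nu$ in the same way, with $c$ replaced by zero.

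If $c$ were replaced by zero in every row, any two rows would differ by at most $\lambda_0$ on every set. Restoring $c$ moves mass at most $m|\mathbb U|/R$ in each row. Hence Assumption I.1 holds.

Take any policy for the new source, with controller state $s_t$. For an unrestricted controller, use $s_t=q_{[0,t-1]}$. Let $u_t$ minimize $E[c(x_t,u)\mid s_{t+1}]$, where $x_t$ is the first coordinate. This defines a controller for the old source with the same memory. Its encoder can simulate the second coordinates using private randomness.

Given $s_{t+1}$, the reproduction at time $t+1$ has at most $m$ possible values. The next source letter equals each of them with conditional probability at most $(2-E[c(x_t,u_t)\mid s_{t+1}])/R$. Therefore
$$\Pr\{\text{error at time }t+1\}\ge1-\frac{2m}R+\frac mR\,Ec(x_t,u_t).\tag{10}$$
The error probability at time zero is at least $1-2m/R$.

In the zero-cost trees constructed above, the encoder sends $b$ in state $D_b$. Run such a policy on the first coordinate, and reproduce $(D_{q_{t+1}},u_t)$ at time $t+1$. At time zero, use any fixed second coordinate. The error probability is then exactly $1-2m/R$ at every time.

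By (10), the earlier cost gaps persist above this baseline, multiplied by the constant $\beta m/R$. The new alphabet is only a constant factor larger than the old state space. This proves (i). It also proves (ii), since the logarithm of the new alphabet size is $O(\log s)$. $\diamond$

### B. Case with Noisy Channels and Feedback

**Remark VIII.1.** Theorems III.1 and III.2 also hold for a fixed discrete memoryless channel $W$ with noiseless feedback, with $m$ equal to the number of outputs. For Theorem III.2, $W$ is rational. Replace (1) by
$$\min_q\sum_yW(y|q)\{c(x,u_y)+\beta P_{u_y}h_y(x)\}.$$
Feedback tells the encoder the current node. Monotonicity and the span bounds are unchanged. In Theorem II.1, one chooses an action and an approximating function for each output, and an offset for each input. The rest of the argument is the same, with constants that also depend on the input alphabet. We do not claim that these exponents are optimal for noisy channels.

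## IX. Conclusion

Under a Dobrushin condition and for a fixed set of at least $2m$ actions, near-optimal average-cost coding and control over a noiseless channel needs $\Theta(\epsilon^{-\theta})$ bits of controller memory in the worst case. The requirement comes from the code, which can be forced to retain information long after the source has forgotten it. The entropy bound behind the matching construction also gives an approximation scheme whose exponent is optimal under ETH.

Our hard sources depend on the memory budget, so the rate for an individual source may be faster. The exact exponents for noisy channels, and the window rate for a fixed action set, remain open.
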